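# Outlying Eigenvalues of Fixed Networks with Random Link Weights

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The links of a large network are easier to observe than their weights. Sakumoto and Aida asked whether the eigenvalues of the normalized Laplacian matrix can be found without the individual weights, and gave a semicircle law for a random topology with diverging degrees. We study this question for the extreme eigenvalues of an arbitrary fixed topology, with no condition on degrees or cycles. The weights are independent and lie in $[a,1]$ for a fixed $a>0$. We prove that, beyond the range that sets of polylogarithmically many nodes can produce, the eigenvalues are asymptotically those of a deterministic operator built from the topology and the weight distributions. We then solve this operator for regular networks of fixed degree $k\ge3$, with $n$ nodes, girth $\gg\log\log n$ and i.i.d. weights. There the weighted spectral radius is asymptotically a universal function of the unweighted one. For non-bipartite Ramanujan networks of such girth, its limit has a closed form that involves only $k$ and the ratio of the extreme weights.

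## 1. Introduction

In a social or communication network, one can often learn who is linked to whom, while the strength of each link is known only statistically. The eigenvalues of the normalized Laplacian matrix depend on all these strengths. The extreme eigenvalues are of particular interest, because they signal communities and control the relaxation of the random walk.

Sakumoto and Aida [1] proposed to look for a universality that makes the individual weights unnecessary. Building on Chung, Lu and Vu [2] (see also [3]), they considered Chung–Lu networks with diverging degrees and i.i.d. bounded weights $W$. They obtained a semicircle law of radius
$$\tilde r=\frac{2}{\sqrt{\omega_{\rm avg}}}\,\frac{\sqrt{\mathbb E[W^2]}}{\mathbb E[W]},\tag{1}$$
where $\omega_{\rm avg}$ is the average degree, and used $\tilde r$ to predict the spectral radius $r$. A limiting density, however, does not control any single eigenvalue. Moreover, an observed network is not drawn from this model. It may have small degrees, hubs, short cycles and communities.

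The known results on extreme eigenvalues need other hypotheses. Matrix concentration inequalities [4], [5] allow general topologies, but they locate the eigenvalues only when the degrees grow at least logarithmically. At bounded degree, Friedman's theorem [6] and its extensions to lifts and weighted models [7], [8] use the randomness of the topology. The closest result is that of Mohanty, O'Donnell and Paredes [9]. They show that uniformly random signs on a fixed regular graph nearly attain the Ramanujan bound, if every ball of some radius $\gg(\log\log n)^2$ has at most one cycle. Centered signs erase the communities of the underlying graph. Positive weights do not, and at bounded degree their fluctuations are as large in operator norm as their mean.

In this paper, we fix the topology and assume that the weights are independent and lie in $[a,1]$. We prove two theorems.

- **Theorem 1** holds for every topology. Beyond the range produced by sets of $(\log n)^C$ nodes, it matches the eigenvalues with those of a deterministic *effective operator*. The first few eigenvalues match individually, and the counting functions match up to a factor $1\pm\varepsilon$ and a shift by $\varepsilon$.
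- **Theorem 2** concerns $k$-regular networks with fixed $k\ge 3$, girth $\gg\log\log n$ and i.i.d. weights. It gives $r=\Phi(r_0)+o(1)$, where $r_0$ is the unweighted spectral radius and $\Phi$ depends only on $k$ and the weight distribution.

If the networks in Theorem 2 are non-bipartite and Ramanujan, and the support of $W$ has endpoints $a$ and $1$, then $r$ converges to
$$\theta_*=\frac{(1+a)\sqrt{k-1}}{\sqrt{(1+a)^2(k-1)+a(k-2)^2}}.\tag{2}$$

Several ideas come from earlier work. The effective operator is a finite-range version of the environment seen from the particle [10]. Variance inequalities for resampled weights are a standard tool of stochastic homogenization [11]. Lemma 1(b) is in the spirit of Brooks and Lindenstrauss [12], and Sect. 4 uses the Bethe Hessian [13]. Lemma 6 is related to the Ramanujan property of Bernoulli graphings [14], [15], where the random labels do not enter the operator. The new ingredients are a resampling estimate whose error is *relative* to the number of outliers, so that it detects a single eigenvalue, and a Jensen inequality for the Bethe Hessian.

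Section 2 introduces the model. Section 3 treats arbitrary networks, and Sect. 4 treats regular networks. Section 5 gives examples and relates them to (1). Section 6 concludes.

## 2. Preliminary

### 2.1 Spectral Graph Theory

Let $G=(V,E)$ be a simple network with $n$ nodes, none of them isolated. Link $e$ has weight $w_e>0$. Node $i$ has degree $k_i$ and weighted degree $d_i=\sum_{e\ni i}w_e$. Let $A$ be the weighted adjacency matrix and $D=\operatorname{diag}(d_i)$. The normalized Laplacian matrix is $N=I-H$, where
$$H=D^{-1/2}AD^{-1/2}.$$
We write $1=\mu_1\ge\dots\ge\mu_n\ge-1$ for the eigenvalues of $H$. The eigenvalues of $N$ are $\lambda_l=1-\mu_l$, and the spectral radius is $r=\max\{\mu_2,-\mu_n\}$.

The transition matrix $P=D^{-1}A$ of the random walk satisfies
$$\frac{P^m(i,j)}{d_j}=\frac{P^m(j,i)}{d_i}=\frac{H^m(i,j)}{\sqrt{d_id_j}}.\tag{3}$$
We write $\mathbf 1_i$ for the $i$-th basis vector and $I_S$ for the coordinate projection onto $S\subset V$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_2$ denotes the Hilbert–Schmidt norm.

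### 2.2 Random Link Weights

The weights are independent random variables in $[a,1]$, with possibly different distributions. Since $H$ is invariant under a common scaling of the weights, the upper bound $1$ is a normalization. A weighting $w$ is *admissible* if each $w_e$ lies in the support of its distribution. The *local radius* is
$$\theta_K=\sup\{\|I_SH(w)I_S\|:\ |S|\le K,\ w\text{ admissible}\}.\tag{4}$$
If $\theta_K^0$ is the same quantity for unit weights, comparison of Dirichlet forms gives $1-\theta_K\ge a(1-\theta^0_K)$. Thus $\theta_K$ stays away from $1$ whenever the sets of size at most $K$ expand.

Fix an integer $R$. Let $B_R(i)$ be the ball of radius $R$ around $i$ in the subnetwork induced by the nodes of degree at most $R$. It is empty if $k_i>R$. Let $E_R(i)$ be the set of links of $G$ with an endpoint in $B_R(i)$. Note that $j\in B_R(i)$ if and only if $i\in B_R(j)$, and that $|B_R(i)|$ and $|E_R(i)|$ are bounded in terms of $R$.

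Let $\mathcal H$ be multiplication by $H(w)$ on the space $L^2$ of random vectors $\psi(w)\in\mathbb R^V$, with inner product $\mathbb E\langle\psi,\psi'\rangle$. Let
$$\mathcal K_R=\{\psi\in L^2:\ \psi_i\text{ depends only on the weights in }E_R(i)\text{ for every }i\},$$
and let $\Pi$ be the orthogonal projection onto $\mathcal K_R$. The *effective operator* is $\mathcal H_R=\Pi\mathcal H\Pi$, acting on $\mathcal K_R$. Its min-max values are
$$\Lambda_l=\sup_{\substack{\mathcal U\subset\mathcal K_R\\ \dim\mathcal U=l}}\ \min_{0\ne\psi\in\mathcal U}\frac{\mathbb E\langle\psi,H\psi\rangle}{\mathbb E\|\psi\|^2}.\tag{5}$$
These numbers are deterministic. If each weight takes boundedly many values, $\mathcal H_R$ is a matrix of order $O(n)$ for fixed $R$. We use the counting functions
$$c(t)=\#\{l:\mu_l>t\},\qquad c_R(t)=\#\{l:\Lambda_l>t\}.$$
Equivalently, $c_R(t)$ is the dimension of the spectral subspace of $\mathcal H_R$ for $(t,\infty)$.

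For a function $X$ of the weights, let $X^e$ be its value after $w_e$ is replaced by an independent copy. The Efron–Stein inequality [16, Theorem 3.1], applied conditionally on the weights $w_J$ of a set $J\subset E$, states that
$$\mathbb E\big(X-\mathbb E[X\mid w_J]\big)^2\le\frac12\sum_{e\notin J}\mathbb E(X^e-X)^2.\tag{6}$$

## 3. Outlying Eigenvalues of an Arbitrary Network

**Theorem 1.** *For $a,\varepsilon\in(0,1)$ there are constants $C$ and $R_0$ such that the following holds for $R\ge R_0$ and $n\ge n_0(a,\varepsilon,R)$. Let $G$ be any network with $n$ nodes and independent weights in $[a,1]$. Let $\theta\ge\theta_K$, where $K=(\log n)^C$. Then, with probability at least $1-\varepsilon$,*
$$(1-\varepsilon)\,c_R(t+\varepsilon)\le c(t)\le(1+\varepsilon)\,c_R(t-\varepsilon)\quad\text{for all }t\ge\theta+2\varepsilon.\tag{7}$$
*On this event,*
$$\big|\max\{\mu_l,\theta\}-\max\{\Lambda_l,\theta\}\big|\le3\varepsilon\quad\text{for all }l<1/\varepsilon.\tag{8}$$
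*The same statements hold with $H$ and $\mathcal H_R$ replaced by $-H$ and $-\mathcal H_R$.*

**Remark.** The constant $R_0$ depends on neither $n$ nor $G$. Hence each coordinate of a test vector in (5) reads a bounded number of weights, even if $G$ has hubs. Section 5.3 shows that $K$ cannot be taken to be $o(\log n)$.

We may assume $\theta\le1$, and we put $\eta=\varepsilon/4$. The proof for $-H$ is identical, because positivity is used only to bound the norms in (9), which do not depend on the sign.

The symbol $\delta$ denotes a deterministic nonnegative quantity, changing from line to line, such that
$$\lim_{R\to\infty}\limsup_{n\to\infty}\delta=0.$$
It is uniform in $G$, the weight distributions, $\theta$ and the threshold $t$ chosen below. It may depend on $a$, on $\eta$, and on bounds for the degree and coefficients of a polynomial $p$. Constants in $O(\cdot)$ may depend on the same data, but not on $R$. Any constant depending on $R$, multiplied by a quantity that tends to $0$ as $n\to\infty$, is a $\delta$.

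### 3.1 Deterministic Estimates

Let $\sigma_u=k_u^{-1/2}\mathbf 1_u$, and let $Q$ be the spectral projection of $H$ for $[\theta+\eta,\infty)$.

**Lemma 1.** *The following hold for every admissible weighting and every node $u$.*

*(a) If $m\le R$, then $\|I_{V\setminus B_R(u)}H^m\sigma_u\|^2\le (m+1)/(aR)$.*

*(b) If $C=C(a,\eta)$ and $n$ are large enough, then $\|Q\sigma_u\|\le(\log n)^{-3}$.*

*Proof.* By (3) and $d_u\le k_u$, every $S\subset V$ satisfies
$$\|I_{V\setminus S}H^m\sigma_u\|^2\le\sum_{j\notin S}\frac{P^m(u,j)^2}{d_j}\le\max_{j\notin S}\frac{P^m(u,j)}{d_j}.\tag{9}$$

(a) A walk of length $m\le R$ from $u$ to $j\notin B_R(u)$ visits a node $h$ with $k_h>R$ at some time $s$. By (3),
$$\frac{P^m(u,j)}{d_j}\le\sum_{s=0}^m\sum_{h:\,k_h>R}P^s(u,h)\frac{P^{m-s}(j,h)}{d_h}\le\frac{m+1}{aR}.$$

(b) Let $L$ be the least integer with $(1+\eta)^{-L}\le(\log n)^{-4}$, and let $\tau=(L+1)/K$. Let $S$ consist of the nodes $j$ with $P^m(u,j)\ge\tau$ for some $0\le m\le L$. Then $|S|\le K$. By (4) and (9), for $m<L$,
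$$\|H^{m+1}\sigma_u\|\le\|I_SHI_SH^m\sigma_u\|+2\sqrt{\tau/a}\le\theta\|H^m\sigma_u\|+2\sqrt{\tau/a}.$$
Therefore
$$\|Q\sigma_u\|\le(\theta+\eta)^{-L}\|H^L\sigma_u\|\le(1+\eta)^{-L}+2L\eta^{-L}\sqrt{\tau/a}.$$
Since $L=O(\log\log n)$, a large $C$ gives the claim. ∎

**Lemma 2.** *Suppose that two weightings, with matrices $H$ and $H'$, differ only on a set $J$ of links. Let $U$ be the set of endpoints of these links. For every vector $\psi$,*
$$(H'-H)\psi=\sum_{u\in U}(\alpha_u\sigma_u+\beta_uH'\sigma_u),$$
*where*
$$|\alpha_u|+|\beta_u|\le C(a,|J|)\sum_{v\in U}\big(|\langle\sigma_v,\psi\rangle|+|\langle\sigma_v,H\psi\rangle|\big).$$

*Proof.* With the diagonal matrix $S=D^{1/2}D'^{-1/2}$, we have
$$H'-H=H'(I-S^{-1})+(S-I)H+D'^{-1/2}(A'-A)D^{-1/2}.$$
The matrices $S^{\pm1}-I$ vanish outside $U$, and their entries at $u$ are at most $|J|/(ak_u)$ in absolute value. The last matrix is supported on $U\times U$, and its $(u,v)$ entry is at most $1/(a\sqrt{k_uk_v})$ in absolute value. Apply the identity to $\psi$ and use $\mathbf 1_u=\sqrt{k_u}\,\sigma_u$. ∎

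### 3.2 Resampling One Link Weight

Fix $t\in[\theta+3\eta,2]$ and put $M=(\log n)^2$. For a polynomial $p$, define
$$f(y)=\min\{1,\exp(M(y-t))\},\quad F=f(H),\quad F_p=p(H)F,\quad Z=1+\mathbb E\|F\|_2^2.$$
The number $\epsilon_n=\exp(-M\eta)$ tends to $0$ faster than any power of $n$. We have $\mathbb E\|F_p\|_2^2=O(Z)$ and
$$c(t)\le\|F\|_2^2\le c(t-\eta)+n\epsilon_n^2.\tag{10}$$
Since $\|(I-Q)F_p\|=O(\epsilon_n)$, Lemma 1(b) gives
$$|\langle\sigma_u,F_p\psi\rangle|\le(\log n)^{-3}\|F_p\psi\|+O(\epsilon_n)\|\psi\|\quad\text{for all }u,\psi.\tag{11}$$

For $e=\{u,v\}$, let $\chi_e$ be the coordinate projection onto the nodes $i$ with $e\notin E_R(i)$. These are the nodes outside $B_R(u)\cup B_R(v)$. The next estimate is the main one. Its error is proportional to $Z$ rather than to $n$.

**Lemma 3.** $\ \sum_{e\in E}\mathbb E\|\chi_e(F_p^e-F_p)\chi_e\|_2^2\le\delta Z$.

*Proof.* On $[-1,1]^2$ define the symmetric function
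$$g(y,y')=\frac{p(y)f(y)-p(y')f(y')}{(y-y')\,(f(y)+f(y'))},\qquad g(y,y)=0.$$
Since $\log f$ is $M$-Lipschitz, $g=O(M)$. If $y\ge t-\eta$ and $y'\le t-2\eta$, then $f(y')/f(y)\le\epsilon_n$. Also $t-2\eta\ge\theta+\eta$. Hence, for $y\ge t-\eta$ and all $y'$,
$$g(y,y')=\frac{p(y)}{\max\{y-y',\eta\}}+O(\epsilon_n)+O(M)\,\mathbb 1\{y'\ge\theta+\eta\}.$$
The first term is bounded and Lipschitz in $y'$, uniformly in $y$. To any given accuracy, it can therefore be approximated by polynomials in $y'$ of uniformly bounded degree and coefficients. Apply Lemma 1(a) to these polynomials and Lemma 1(b) to the last term. Since $M(\log n)^{-3}\to0$, we obtain
$$\|\chi_e\,g(y,H^e)(H^e)^m\sigma_u\|\le\delta\qquad(u\in e,\ \ m\in\{0,1\},\ \ y\ge t-\eta).\tag{12}$$

Let $(\psi_l)$ be an orthonormal eigenbasis of $H$, and put
$$Y_e=\sum_lf(\mu_l)\,g(\mu_l,H^e)\,(H^e-H)\,\psi_l\psi_l^{\mathsf T}.$$
Let $Y_e'$ be the same matrix with $H$ and $H^e$ exchanged. Then
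$$F_p^e-F_p=Y_e-Y_e'^{\mathsf T}.$$
Indeed, if $H^e\psi'=\mu'\psi'$, the matrix element of either side between $\psi'$ and $\psi_l$ is $\big(p(\mu')f(\mu')-p(\mu_l)f(\mu_l)\big)\langle\psi',\psi_l\rangle$.

The matrices $Y_e$ and $Y_e'$ have the same distribution. So the sum in the lemma is at most $4\sum_e\mathbb E\|\chi_eY_e\|_2^2$. Apply Lemma 2 with $J=\{e\}$ to each $\psi_l$. Use (12) if $\mu_l\ge t-\eta$, and use $f(\mu_l)\le\epsilon_n$ otherwise. This gives
$$\|\chi_eY_e\|_2^2\le\sum_l\big(\delta f(\mu_l)^2+O(M^2\epsilon_n^2)\big)\sum_{u\in e}\langle\sigma_u,\psi_l\rangle^2.$$
Finally, $\sum_e\sum_{u\in e}\langle\sigma_u,\psi_l\rangle^2=\|\psi_l\|^2=1$. Summing over $e$ and taking expectations proves the lemma. ∎

We deduce that $\|F\|_2^2$ is concentrated. Put $X=(1+\|F\|_2^2)^{1/2}$ and
$$\nu_e=\|(I-\chi_e)F\|_2^2=\sum_{i:\,e\in E_R(i)}\|F\mathbf 1_i\|^2.$$
The nodes in this sum have degree at most $R$, so (11) gives $\|F\mathbf 1_i\|=O(\sqrt R\,(\log n)^{-3})$. The number of nodes in each sum, and the number of sums containing a given node, are bounded in terms of $R$. Hence $\sum_e\nu_e^2\le\delta\|F\|_2^2$.

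Since $0\le\|F\|_2^2-\|\chi_eF\chi_e\|_2^2\le2\nu_e$, the number $(1+\|\chi_eF\chi_e\|_2^2)^{1/2}$ is within $\nu_e$ of $X$. Thus
$$|X^e-X|\le\nu_e+\nu_e^e+\|\chi_e(F^e-F)\chi_e\|_2.$$
By (6) and Lemma 3, $\operatorname{Var}X\le\delta Z$. As $\mathbb EX^2=Z$, Chebyshev's inequality yields
$$\big|1+\|F\|_2^2-Z\big|\le\delta Z\quad\text{with probability at least }1-\delta.\tag{13}$$

### 3.3 Comparison with the Effective Operator

Call a pair $(i,j)$ *near* if $E_R(i)\cap E_R(j)\neq\emptyset$, and *far* otherwise. Split $F_p=F_p^{\rm near}+F_p^{\rm far}$ accordingly. The nodes in a near pair have degree at most $R$, and the number of near pairs containing a given node is bounded in terms of $R$. Hence (11) gives
$$\|F_p^{\rm near}\|\le\delta,\qquad\mathbb E\|F_p^{\rm near}\|_2^2\le\delta Z.$$

Put $\bar F_p(i,j)=\mathbb E[F_p(i,j)\mid w_{E_R(i)\cup E_R(j)}]$ for far pairs, and $\bar F_p(i,j)=0$ for near pairs. Apply (6) to each far entry, sum, and use Lemma 3. With the bound on the near entries, this gives
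$$\mathbb E\|F_p\|_2^2-\mathbb E\|\bar F_p\|_2^2=\mathbb E\|F_p-\bar F_p\|_2^2\le\delta Z.\tag{14}$$

Define the operator $\mathcal T_p=\Pi F_p^{\rm far}\Pi$ on $\mathcal K_R$, where the random matrix acts by multiplication. Let $\tilde w$ be an independent copy of $w$. Let $w^{(j)}$ equal $\tilde w$ on $E_R(j)$ and $w$ elsewhere. Far pairs use disjoint sets of weights, so
$$(\mathcal T_p\psi)(w)=\sum_j\mathbb E_{\tilde w}\big[\bar F_p(w^{(j)})\mathbf 1_j\,\psi_j(\tilde w)\big].$$
Thus $\mathcal T_p$ is an integral operator whose kernel has columns $\bar F_p(w^{(j)})\mathbf 1_j$. We have
$$\|\mathcal T_p\|_2^2=\mathbb E\|\bar F_p\|_2^2,\qquad\|\mathcal T_p-\Pi\,p(\mathcal H)f(\mathcal H)\,\Pi\|\le\delta.\tag{15}$$

**Lemma 4.** $\ \|p(\mathcal H_R)\mathcal T_1-\mathcal T_p\|_2^2\le\delta Z$.

*Proof.* Write $yp$ for the polynomial $y\,p(y)$. By linearity and induction on the degree, it suffices to prove $\|\mathcal H_R\mathcal T_p-\mathcal T_{yp}\|_2^2\le\delta Z$. Since $\Pi$ is a contraction, it is enough to prove this with $\mathcal H$ in place of $\mathcal H_R$.

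The kernel of $\mathcal H\mathcal T_p$ has columns $H(w)\bar F_p(w^{(j)})\mathbf 1_j$. Replace them successively by
$$H(w)F_p(w^{(j)})\mathbf 1_j,\qquad H(w^{(j)})F_p(w^{(j)})\mathbf 1_j=F_{yp}(w^{(j)})\mathbf 1_j,\qquad\bar F_{yp}(w^{(j)})\mathbf 1_j.$$
The last columns form the kernel of $\mathcal T_{yp}$. We measure each replacement by the expected squared norm of the change, summed over $j$.

Since $w^{(j)}$ has the distribution of $w$, the first and third replacements cost at most $\delta Z$ by (14). For the second, apply Lemma 2 with $J=E_R(j)$, $H=H(w^{(j)})$, $H'=H(w)$ and $\psi=F_p(w^{(j)})\mathbf 1_j$. By (11) for $p$ and $yp$, the norm of the change is at most $(\log n)^{-3}\|\psi\|+O(\epsilon_n)$, times a constant depending on $a$ and $R$. This also costs at most $\delta Z$. ∎

### 3.4 Proof of Theorem 1

*Upper bound on $Z$.* Fix $\tau\in(0,1/2)$. Choose a polynomial $p$ such that, for $y\in[-1,1]$, we have $p(y)\ge1$ if $y\le t-2\eta$ and $|p(y)|\le\tau$ if $y\ge t-\eta$. A translate of one fixed polynomial works for all $t$. Then $\|\mathcal T_p\|_2^2\le\mathbb E\|F_p\|_2^2\le\tau^2Z+\delta$.

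Let $\mathcal P$ be the spectral projection of $\mathcal H_R$ for $(t-2\eta,\infty)$. By Lemma 4,
$$\|(I-\mathcal P)\mathcal T_1\|_2^2\le\|p(\mathcal H_R)\mathcal T_1\|_2^2\le(2\tau^2+\delta)Z.$$
By (15), $\|\mathcal T_1\|\le1+\delta$, so $\|\mathcal P\mathcal T_1\|_2^2\le(1+\delta)c_R(t-2\eta)$. By (14) and (15), $\|\mathcal T_1\|_2^2\ge Z-1-\delta Z$. Since $\tau$ is arbitrary, these bounds give
$$Z\le(1+\delta)\big(1+c_R(t-2\eta)\big).\tag{16}$$

*Lower bound on $Z$.* Now take $p(y)=y-t$. We have $p\le pf$ everywhere, so (15) gives $\mathcal H_R-t\le\mathcal T_p+\delta$. As $\mathcal T_p$ is compact, $c_R(t+\eta)$ is finite once $\delta<\eta$.

Let $\varphi_l$ be orthonormal eigenvectors of $\mathcal H_R$ for the eigenvalues $\Lambda_l>t+\eta$, and put $\mathcal E=\mathcal T_p-p(\mathcal H_R)\mathcal T_1$. Then
$$\Lambda_l-t\le(\Lambda_l-t)\langle\varphi_l,\mathcal T_1\varphi_l\rangle+\|\mathcal E\varphi_l\|+\delta,$$
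and hence $1-\delta/\eta\le\|\mathcal T_1\varphi_l\|+\|\mathcal E\varphi_l\|/\eta$. Take the $\ell^2$ norm in $l$, and use $\|\mathcal T_1\|_2^2\le Z-1$ and Lemma 4. We obtain
$$1+c_R(t+\eta)\le(1+\delta)Z.\tag{17}$$

*Conclusion.* For integers $x,y\ge0$ and $\delta<1$, the inequality $1+x\le(1+\delta)(1+y)$ implies $x\le(1+2\delta)y$. Thus (10), (13), (16) and (17) show that, with probability at least $1-\delta$,
$$c(t)\le(1+\delta)\,c_R(t-2\eta),\qquad c_R(t+\eta)\le(1+\delta)\,c(t-\eta).$$
Take a union bound over the $O(1)$ points $t\in(\theta+\eta\mathbb Z)\cap[\theta+3\eta,2]$. For large $R$ and then large $n$, monotonicity of $c$ and $c_R$ gives (7) for $t<1$. For $t\ge1$, (7) is trivial.

If $\mu_l>\max\{\Lambda_l,\theta\}+3\varepsilon$, then (7) at $t=\max\{\Lambda_l,\theta\}+2\varepsilon$ gives $l\le(1+\varepsilon)(l-1)$. If $\Lambda_l>\max\{\mu_l,\theta\}+3\varepsilon$, then (7) at $t=\max\{\mu_l,\theta\}+2\varepsilon$ gives $(1-\varepsilon)l\le l-1$. Both are impossible for $l<1/\varepsilon$, which proves (8). ∎

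## 4. Spectral Radius of Regular Networks

Fix $k\ge3$ and put $\rho=2\sqrt{k-1}/k$. In this section the weights are i.i.d. copies of a variable $W$ whose support has minimum $a\in(0,1)$ and maximum $1$. Let $\theta_*$ be given by (2).

Put such weights on the infinite $k$-regular tree $\mathbb T$. Let $X_m$ be the random walk on it, started at the root $o$, and let $|j|$ be the distance from $o$ to $j$. For $\xi\in[\rho,1]$, let $q(\xi)$ be the larger root of
$$(k-1)q^2-k\xi q+1=0.$$
It increases from $(k-1)^{-1/2}$ to $1$. Averaging over both the weights and the walk, define
$$\Psi(\xi)=\limsup_{m\to\infty}\Big(\mathbb E\big[q(\xi)^{|X_m|}\big]\Big)^{1/m},\qquad
\Phi(\xi)=\begin{cases}\theta_*&\xi<\rho,\\ \max\{\theta_*,\Psi(\xi)\}&\xi\ge\rho.\end{cases}$$

**Theorem 2.** *The function $\Phi$ is continuous and nondecreasing, with $\Phi(\rho)=\theta_*$ and $\Phi(1)=1$. Let $G_n$ be any sequence of connected $k$-regular networks, with $n\to\infty$ nodes, whose girth divided by $\log\log n$ tends to infinity. Let $H_0$ be the matrix $H$ for unit weights, with eigenvalues $\xi_1\ge\dots\ge\xi_n$, and let $r_0=\max\{\xi_2,-\xi_n\}$. Then, for every fixed $l$,*
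$$\mu_l-\Phi(\xi_l)\to0,\qquad\mu_{n+1-l}+\Phi(-\xi_{n+1-l})\to0$$
*in probability. In particular, $r-\Phi(r_0)\to0$ in probability.*

**Remark.** No expansion is assumed. The topology enters the spectral radius only through the single number $r_0$.

### 4.1 The Bethe Hessian

For link parameters $s=(s_e)$ in $(-1,1)$, the Bethe Hessian is the quadratic form
$$\mathcal B_s(x)=\sum_ix_i^2+\sum_{e=\{i,j\}}b_{s_e}(x_i,x_j),\qquad b_s(x,y)=\frac{s^2(x^2+y^2)-2sxy}{1-s^2}.$$
On a tree with root $o$, write each link as $e=(i,j)$ with $i$ the parent of $j$. For finitely supported $x$,
$$\mathcal B_s(x)=x_o^2+\sum_{e=(i,j)}\frac{(x_j-s_ex_i)^2}{1-s_e^2}.\tag{18}$$
On a finite tree, this is the exponent in the density of a Gaussian Markov chain with unit variances and link correlations $s_e$. Hence $\mathcal B_s(x)=\langle x,\Sigma_s^{-1}x\rangle$, where $\Sigma_s(i,j)$ is the product of the $s_e$ along the path from $i$ to $j$.

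**Lemma 5.** *Let $\gamma=\sqrt{a(1-\theta_*^2)/(k-1)}$. There is a continuous function $s:[a,1]\to(0,1)$ with $s(a)s(1)=1/(k-1)$ such that*
$$w\big(\theta_*(x^2+y^2)-2xy\big)\ge\gamma(x^2+y^2)+\gamma k\,b_{s(w)}(x,y)\tag{19}$$
*for all $w\in[a,1]$ and $x,y\in\mathbb R$. Equality holds if $w\in\{a,1\}$.*

*Proof.* Put $\beta=(1+\theta_*)/(1-\theta_*)$ and $v_1=\sqrt{(k-1)/(a\beta)}$, so that $\gamma v_1=1-\theta_*$. By (2),
$$\frac{(\beta-1)^2}{4\beta}=\frac{\theta_*^2}{1-\theta_*^2}=\frac{(1+a)^2(k-1)}{a(k-2)^2}.$$
It follows that $h(v)=2\beta v^2-(k-2)(\beta-1)v+2(k-1)$ has roots $av_1$ and $v_1$. For $v=wv_1$ we therefore have $h(v)\le0$, that is,
$$\beta v\,(k-2-2v)\ge2(k-1)+(k-2)v,\tag{20}$$
with equality for $w\in\{a,1\}$. In particular $2v<k-2$, so $s(w):=(1+v)/(k-1-v)$ lies in $(0,1)$. Moreover, $s(a)s(1)=h(-1)/h(k-1)=1/(k-1)$.

Both sides of (19) are quadratic forms that are symmetric in $x$ and $y$. It suffices to compare them at $(1,1)$ and $(1,-1)$. At $(1,1)$ both equal $-2\gamma v$. At $(1,-1)$ they equal $2\gamma\beta v$ and $2\gamma\big(2(k-1)+(k-2)v\big)/(k-2-2v)$, so (20) applies. ∎

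Sum (19) over the links of a $k$-regular network, and do the same with $y$ replaced by $-y$. With $s_e=s(w_e)$, we get
$$\langle x,(\theta_*D\mp A)x\rangle\ge\gamma k\,\mathcal B_{\pm s}(x).\tag{21}$$
By (18), it follows that $\|H\|\le\theta_*$ on $\ell^2(\mathbb T)$ for every weighting in $[a,1]$.

**Lemma 6 (Jensen inequality).** *Consider a finite network of girth greater than $2R+4$ with independent weights. Let each $s_e$ be a function of $w_e$, with $|s_e|$ bounded away from $1$. Let $x\in L^2$, and suppose that each $x_i$ depends only on the links with an endpoint within distance $R$ of $i$. Then*
$$\mathbb E\,\mathcal B_s(x)\ge\mathcal B_{\mathbb Es}(\mathbb Ex).$$

*Proof.* Fix a link $e$, and let $\mathbb E_e$ be the average over $w_e$ alone. The nodes within distance $R+1$ of an endpoint of $e$ induce a tree $T$. The terms of $\mathcal B_s(x)$ that belong to nodes or links outside $T$ do not depend on $w_e$. The other terms sum to
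$$\langle x|_T,\Sigma_s^{-1}x|_T\rangle=\sup_y\big\{2\langle y,x|_T\rangle-\langle y,\Sigma_sy\rangle\big\},$$
where $\Sigma_s$ is the correlation matrix of $T$. This matrix is affine in $s_e$, so the expression is jointly convex in $(x,s_e)$.

Hence replacing $(x,s_e)$ by $(\mathbb E_ex,\mathbb Es_e)$ does not increase the expected form. The replacement preserves the hypotheses, so we can repeat it for every link. ∎

### 4.2 Proof of Theorem 2

**Step 1: the function $\Phi$ and the local radius.** Since $|X_m|\le m$, for $\rho\le\xi\le\xi'$ we have
$$\Psi(\xi)\le\Psi(\xi')\le\Psi(\xi)\,q(\xi')/q(\xi).$$
So $\Psi$ is continuous and nondecreasing, and $\Psi(1)=1$. On $\mathbb T$ we have $\sum_jP^m(o,j)^2\le\theta_*^{2m}/a$ and $\sum_{|j|\le m}(k-1)^{-|j|}\le2(m+1)$. The Cauchy–Schwarz inequality gives $\Psi(\rho)\le\theta_*$. This proves the claims on $\Phi$.

If $2L$ is less than the girth, closed walks of length $2L$ in $G_n$ lift to closed walks in $\mathbb T$. Hence
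$$\|I_SHI_S\|^{2L}\le\sum_{i\in S}H^{2L}(i,i)\le|S|\,\theta_*^{2L}.$$
By the girth assumption, $\theta_K\le\theta_*+o(1)$ for $K=(\log n)^C$ and every fixed $C$.

**Step 2: the value $\theta_*$ is attained.** On $\mathbb T$, give the links of successive levels the weights $1,a,1,a,\dots$. Put $x_o=1$ and $x_j=s(w_e)x_i$ for $e=(i,j)$, down to depth $L$, and put $x=0$ below that depth. Since $(k-1)s(a)s(1)=1$, the sum of $x_j^2$ over each level up to $L$ lies between two positive constants. So $\langle x,Dx\rangle$ has order $L$.

Equality holds in (21), and (18) gives $\langle x,(\theta_*D-A)x\rangle=O(1)$. The Rayleigh quotient of $H$ at $D^{1/2}x$ is therefore $\theta_*-O(1/L)$.

For fixed $L$, the network $G_n$ contains a diverging number of disjoint balls of radius $L+1$, each of them a tree. Independently and with a fixed positive probability, each ball carries weights within any prescribed distance of the above pattern. The resulting test vectors have disjoint, non-adjacent supports. Thus $\mu_l\ge\theta_*-o(1)$ in probability for each fixed $l$.

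**Step 3: lifting the effective operator.** Write $G_n=\Gamma\backslash\mathbb T$, where $\Gamma$ is the group of deck transformations, and put i.i.d. weights on all links of $\mathbb T$. Let $\tilde{\mathcal K}$ be the space of square-integrable families $(\psi_i(w))_{i\in\mathbb T}$ with $\psi_{gi}(gw)=\psi_i(w)$ for all $g\in\Gamma$. Its inner product is $\sum_i\mathbb E[\psi_i\psi_i']$, summed over one lift of each node. Multiplication by $H(w)$ defines a self-adjoint contraction $\tilde{\mathcal H}$ on $\tilde{\mathcal K}$.

Let $\tilde{\mathcal K}_R$ consist of the families in which $\psi_i$ depends only on the links with an endpoint within distance $R$ of $i$. The union of these spaces is dense. If $R\ge k$ and the girth exceeds $2R+4$, the covering map identifies $\tilde{\mathcal K}_R$ with $\mathcal K_R$. This preserves the inner product and the quadratic form of the operator.

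For $\psi\in\tilde{\mathcal K}$, put $\phi=\mathbb E[D^{-1/2}\psi]\in\mathbb R^V$. We claim that, for a constant $\gamma'>0$,
$$\langle\psi,(\theta_*\mp\tilde{\mathcal H})\psi\rangle\ge\gamma'\,\langle\phi,(\rho\mp H_0)\phi\rangle.\tag{22}$$
By density we may assume $\psi\in\tilde{\mathcal K}_{R'}$ for some $R'$. The free group $\Gamma$ is residually finite, so $G_n$ has a finite cover of girth greater than $2R'+4$. Passing to this cover multiplies both sides of (22) by the number of sheets. On the cover, (21) and Lemma 6 bound the left side from below by $\gamma k\,\mathcal B_{\pm\bar s}(\phi)$, where $\bar s=\mathbb E\,s(W)$. The claim now follows from
$$(1-\bar s^2)\,\mathcal B_{\pm\bar s}(\phi)=\big\langle\phi,\big(1+(k-1)\bar s^2\mp k\bar sH_0\big)\phi\big\rangle\ge k\bar s\,\langle\phi,(\rho\mp H_0)\phi\rangle.$$

**Step 4: diagonalization.** Let $(\phi_l)$ be an orthonormal eigenbasis of $H_0$, lifted to $\mathbb T$, and put $z_l=D^{-1/2}\phi_l\in\tilde{\mathcal K}$. The average of $\phi_l$ over the sphere of radius $m$ around $i$ is $S_{\xi_l}(m)\phi_l(i)$, where
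$$S_\xi(0)=1,\qquad S_\xi(1)=\xi,\qquad k\xi S_\xi(m)=S_\xi(m-1)+(k-1)S_\xi(m+1).$$
On $\mathbb T$, the mean $\mathbb E[P^m(i,j)/d_j]$ depends only on the distance between $i$ and $j$. Therefore (3) gives
$$\langle z_{l'},\tilde{\mathcal H}^mz_l\rangle=\mathbb 1\{l=l'\}\,\omega_m(\xi_l),\qquad\omega_m(\xi):=\mathbb E\big[S_\xi(|X_m|)/d_{X_m}\big].\tag{23}$$
In particular, the cyclic subspaces $\mathcal C_l$ of $\tilde{\mathcal H}$ generated by the $z_l$ are mutually orthogonal.

In (22) we have $\langle\phi,\phi_l\rangle=\langle\psi,z_l\rangle$. Hence the quadratic form of $\theta_*-\tilde{\mathcal H}$ is nonnegative on each of the following spaces:

- the orthogonal complement of $\bigoplus_l\mathcal C_l$, where $\phi=0$;
- each $\mathcal C_l$ with $\xi_l\le\rho$, where $\phi$ is a multiple of $\phi_l$;
- the hyperplane $\mathcal C_l\cap z_l^\perp$ for every $l$, where $\phi=0$.

So the spectrum of $\tilde{\mathcal H}$ above $\theta_*$ consists of at most one simple eigenvalue from each $\mathcal C_l$ with $\xi_l>\rho$.

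We now locate this eigenvalue. Let $\xi\ge\rho$, $q=q(\xi)$ and $q'=1/((k-1)q)\le q$. The recursion gives $S_\xi(m+1)-qS_\xi(m)=(\xi-q)q'^m$, and $0\le\xi-q=(q^{-1}-q)/k\le q$. Hence
$$q^m\le S_\xi(m)\le(m+1)q^m.$$
Thus all $\omega_m(\xi)$ are positive, and $\limsup_m\omega_m(\xi)^{1/m}=\Psi(\xi)$.

If a positive measure on $[-1,1]$ has these moments, the largest modulus in its support is $\Psi(\xi)$. Since the odd moments are positive, the support contains $+\Psi(\xi)$. So for $\xi_l\ge\rho$, the top of the spectrum on $\mathcal C_l$ is $\Psi(\xi_l)$. Since $\mathcal H_R$ is a compression of $\tilde{\mathcal H}$, the min-max principle gives
$$\Lambda_l\le\Phi(\xi_l).\tag{24}$$

For the converse, let $\Xi$ be the set of $\xi\in[\rho,1]$ for which $(\omega_m(\xi))_m$ is the moment sequence of a positive measure $\pi_\xi$ on $[-1,1]$. This set is closed and independent of $n$, and it contains every $\xi_l\ge\rho$. On $\Xi$, the functions
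$$\Psi_m(\xi)=\frac{\int y(1+y)^{2m}\,d\pi_\xi(y)}{\int(1+y)^{2m}\,d\pi_\xi(y)}$$
are continuous and increase to $\Psi$ as $m\to\infty$. By Dini's theorem, for each $\varepsilon>0$ there is an $m$ with $\Psi_m\ge\Psi-\varepsilon$ on $\Xi$.

Suppose $\xi_l\ge\rho$. The vectors $(I+\tilde{\mathcal H})^mz_{l'}$ with $l'\le l$ lie in $\tilde{\mathcal K}_m$. They belong to distinct spaces $\mathcal C_{l'}$ and have Rayleigh quotients $\Psi_m(\xi_{l'})$. So $\Lambda_l\ge\Psi(\xi_l)-\varepsilon$ for fixed $R\ge\max\{m,k\}$ and large $n$. Together with (24), this shows that, whether or not $\xi_l\ge\rho$,
$$\Phi(\xi_l)-\varepsilon\le\max\{\Lambda_l,\theta_*\}\le\Phi(\xi_l).$$

**Step 5: conclusion.** Take $\varepsilon<1/l$. By Step 1, Theorem 1 applies with $\theta=\theta_*+\varepsilon$. Since $\varepsilon$ is arbitrary, (8) and Step 4 give $\max\{\mu_l,\theta_*\}-\Phi(\xi_l)\to0$ in probability. Step 2 removes the maximum.

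For the smallest eigenvalues, replace $H$ and $H_0$ by $-H$ and $-H_0$. Use the vector $(-1)^{|j|}x_j$ in Step 2 and the lower signs in (22). In (23), use $(-1)^m\omega_m(\xi)=\omega_m(-\xi)$, which holds because $|X_m|$ has the parity of $m$. The statement on $r$ then follows from the monotonicity of $\Phi$. ∎

## 5. Examples

### 5.1 Ramanujan Networks

Suppose that the networks in Theorem 2 satisfy $r_0\le\rho+o(1)$. Then $r\to\theta_*$ in probability. This covers the non-bipartite networks of Lubotzky, Phillips and Sarnak [17], which exist whenever $k-1$ is a prime congruent to $1$ modulo $4$. They have $r_0\le\rho$ and girth of order $\log n$.

For example, let $k=30$ and let $W$ be uniform on $[0.1,1]$. Then $\rho\approx0.359$ and $\theta_*\approx0.556$, while (1) gives $0.404$. Formula (1) was derived for diverging degrees, and it does not carry over to fixed degree. The lower bound in Step 2 comes from rare patterns of weights, so the convergence should be expected to be slow. A similar effect of rare degree patterns is discussed in [18].

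### 5.2 Large Degree

When $k$ is large, $\Phi$ becomes explicit and the statistics in (1) reappear.

**Proposition 3.** *Fix the distribution of $W$ as in Sect. 4, and put $\kappa=\mathbb E[W^2]/\mathbb E[W]^2$. For $u\ge1$, let $\bar u=\max\{u,\sqrt\kappa\}$. Then*
$$\lim_{k\to\infty}\sqrt k\ \Phi\Big(\frac{u+u^{-1}}{\sqrt k}\Big)=\max\Big\{\frac{1+a}{\sqrt a},\ \bar u+\frac\kappa{\bar u}\Big\}.$$

**Remark.** The least value of the second term is $2\sqrt\kappa$, which corresponds to (1). Since $\kappa>1$, the proposition also shows that replacing the weights by their mean misplaces the outlying eigenvalues.

*Proof.* Let $q=q((u+u^{-1})/\sqrt k)$. Then $\sqrt k\,q\to u$ and $\sqrt k\,\theta_*\to(1+a)/\sqrt a$. Fix $\zeta>(1+a)/\sqrt a$ and put $z=\zeta/\sqrt k$. For large $k$, the inverse $\mathsf G=(zD-A)^{-1}$ exists on $\ell^2(\mathbb T)$, and
$$\sum_{m\ge0}z^{-m-1}\,\mathbb E\big[q^{|X_m|}/d_{X_m}\big]=\sum_jq^{|j|}\,\mathbb E\,\mathsf G(o,j).\tag{25}$$

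For a link $e$, let $v$ be its endpoint farther from $o$. Let $Y_e$ be the minimum of $\sum w_{\{i,j\}}\big(z(x_i^2+x_j^2)-2x_ix_j\big)$ over $x\in\ell^2$ with $x_v=1$, where the sum runs over the links below $v$. Schur complements on the tree give
$$\mathsf G(o,j)=\mathsf G(o,o)\prod_e\frac{w_e}{zw_e+Y_e},\qquad Y_e=\sum_{e'}\Big(zw_{e'}-\frac{w_{e'}^2}{zw_{e'}+Y_{e'}}\Big).$$
The product runs along the path from $o$ to $j$, and the sum runs over the $k-1$ links directly below $e$.

By (18) and (19), $Y_e\ge(k-1)\gamma\sim\sqrt{ak}$. The summands of $Y_e$ are therefore i.i.d. and $O(k^{-1/2})$, so $\operatorname{Var}Y_e=O(1)$. Hence every limit point $y$ of $\mathbb EY_e/\sqrt k$ satisfies $y\ge\sqrt a$ and
$$y^2-\zeta\,\mathbb E[W]\,y+\mathbb E[W^2]=0.$$
At $y=\sqrt a$, the left side is less than $\mathbb E[(W-a)(W-1)]\le0$. So $y$ is the larger root. That is, $y=u'\,\mathbb E[W]$, where $u'>\sqrt\kappa$ and $\zeta=u'+\kappa/u'$.

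In each denominator of the product, keep only $k-2$ summands of $Y_e$ that belong to links off the path. This changes each factor by a relative amount $O(1/k)$ and makes the factors independent. Each factor then has mean $(1+o(1))/(u'\sqrt k)$. Also, $\mathsf G(o,o)$ lies between two positive deterministic bounds.

For large $k$, the series (25) therefore converges if $u<u'$ and diverges if $u>u'$. In the first case $\Psi\le z$, and in the second $\Psi\ge z$. The first case holds if $\zeta>\bar u+\kappa/\bar u$, and the second holds if $\zeta<\bar u+\kappa/\bar u$. This proves the limit. ∎

### 5.3 Sets of Logarithmic Size Are Needed

Theorem 1 is false with $K=o(\log n)$. Take a non-bipartite $k$-regular network from [17] with $n'$ nodes. Let $G$ be the disjoint union of $n'2^{kn'/2}$ copies of it, so that $\log n$ has order $n'$. Let the weights be uniform on $\{1/2,1\}$.

With probability tending to $1$, some copy has weight $1$ exactly on the links of a maximum cut. This cut contains at least half of the links of the copy, so $-\mu_n\ge1/3$.

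On the other hand, $H\le2H_0$ entrywise, so $\theta_K\le2(\rho+K/n')=2\rho+o(1)$. For fixed $R\ge k$ and large $n'$, applying (22) to each copy gives $-\mathcal H_R\le\theta_*$. If $k$ is large, both $2\rho$ and $\theta_*$ are less than $1/6$. Then (8) fails for $-H$, with $\theta=1/6$ and $\varepsilon<1/18$.

## 6. Conclusion and Future Work

For independent weights in a fixed interval $[a,1]$, the eigenvalues beyond the local radius can be found without the individual weights, on every topology. They are given by the effective operator, in the sense of Theorem 1. On regular networks of fixed degree, girth $\gg\log\log n$ and i.i.d. weights, this operator reduces to the single function $\Phi$, and $r=\Phi(r_0)+o(1)$.

Several questions remain open. Theorem 1 says nothing about eigenvalues within the local radius, so it is uninformative on lattices, where that radius tends to $1$. It also excludes unbounded weight ratios, such as the Pareto weights in the experiments of [1]. Treating them would require a local radius based on typical rather than admissible weightings. Finally, we have not determined the rate of convergence or the least possible exponent $C$.
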